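# WHEN THE BYZANTINE FLOOR NEEDS NO BYZANTINE CLIENTS: MULTIPLIER AMPLIFICATION IN ROBUST FIRST-ORDER BILEVEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The first-order bilevel methods `FOBFBL` and `FOBFBL-M` reduce their Lagrangian bias by increasing a multiplier $\lambda$. Their guarantees also contain a Byzantine error floor proportional to $\lambda^2\zeta_g^2$, where $\zeta_g$ measures lower-level heterogeneity. We ask whether this growth requires an attacker or can be caused by the defense itself. We show that every translation- and scale-equivariant robust rule has a critical lower-level condition number that decides the question. Above it, the squared hypergradient can remain $\Omega(\lambda^2\zeta_g^2)$ with no faulty client and no noise, on a problem whose average is a fixed quadratic. No initialization of the lower-level iterates prevents this. Below it, we prove a nonasymptotic stochastic bound whose floor is uniform in $\lambda$, even if some clients hold poisoned data. For trimmed mean with a small poisoned fraction $\delta$, this lowers the guaranteed floor from order $\sqrt\delta$ to order $\delta$. The critical value equals $1$ for Krum and the geometric median. For these two rules, sharing the aggregation weights across blocks removes the growth under poisoning at every condition number.

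## 1 INTRODUCTION

In federated bilevel optimization, a server and $n$ clients solve

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f\big(x,y^\star(x)\big),\qquad\text{s.t.}\quad y^\star(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$

where $f$ and $g$ average the objectives of the honest clients. First-order Lagrangian methods (Kwon et al., 2023; Yang et al., 2025) maintain two lower-level iterates, or *trackers*. One minimizes $g$, and the other minimizes $g+f/\lambda$. Their difference, magnified by $\lambda$, replaces the inverse Hessian in the hypergradient.

Anonymous (2026) makes this scheme Byzantine-robust by applying a robust rule separately to each of its three gradient blocks. With momentum, the persistent error is bounded by $\mathcal O(\kappa(\zeta_f^2+\lambda^2\zeta_g^2)+\lambda^{-2})$, where $\kappa$ is the robustness coefficient. The bound treats the aggregation errors of the two trackers as unrelated. However, when every client follows the protocol, the trackers process almost identical messages, so their errors might cancel. This raises our question: *does robust aggregation amplify the multiplier even when nobody attacks?*

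The answer depends on the lower-level condition number $Q$ and on one number $Q_{\mathcal A}$ attached to the rule $\mathcal A$. Table 1 summarizes the results.

- For $Q>Q_{\mathcal A}$, we construct attack-free instances on which the error stays $\Omega(\lambda^2\zeta_g^2)$. Plain averaging solves the same instances exactly.
- For $Q<Q_{\mathcal A}$, we prove that the unmodified method has a floor uniform in $\lambda$, including under data poisoning. Shared aggregation weights give such a floor for every $Q$.
- We compute $Q_{\mathcal A}$ for the four rules used by Anonymous (2026). We also show that clients who leave the protocol can force amplification at every $Q$.

**Table 1:** Persistent error in $\|\nabla\Phi\|^2$. Upper bounds omit the Lagrangian bias $\mathcal O(\lambda^{-2})$, and $\bar\kappa$ is defined in (5).

| Result | Faulty clients | Aggregation | Error |
|---|---|---|---|
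| Anonymous (2026) | Byzantine | blockwise, any $Q$ | $\mathcal O(\kappa(\zeta_f^2+\lambda^2\zeta_g^2))$ |
| Theorem 1 | none | blockwise, $Q>Q_{\mathcal A}$ | $\Omega(\lambda^2\zeta_g^2)$ |
| Theorem 2 | poisoned | blockwise, $Q<Q_{\mathcal A}$ | $\mathcal O(\bar\kappa(1+\zeta_f^2+\zeta_g^2))$ |
| Theorem 3 | poisoned | shared weights, any $Q$ | $\mathcal O(\kappa(1+\zeta_f^2+\zeta_g^2))$ |
| Proposition 2 | Byzantine | blockwise, any $Q$ | $\Omega(\delta^2\lambda^2\zeta_g^2)$ |

### 1.1 Related Work

**First-order and robust bilevel optimization.** Without robust aggregation, a large multiplier need not force a small upper-level stepsize (Chen et al., 2025a). We use the finite-difference interpretation of the Lagrangian method (Chen et al., 2025b). In our upper bounds, the scaled tracker difference plays the role of the auxiliary variable of Dagréou et al. (2022). Robust bilevel methods include those of Maralappanavar & Bharath (2025) and Li et al. (2026). The latter also prove a lower bound $\Omega(\delta(\zeta_f^2+\zeta_g^2))$ for Byzantine clients, which involves no multiplier.

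**Side effects of robust aggregation.** Karimireddy et al. (2022) observe that robust rules can be biased on heterogeneous data without any attack. The closest works are by Boudou et al. (2026a;b). They separate poisoning from Byzantine failures in algorithmic stability and study how non-affine aggregation destroys monotonicity. Both concern single-level learning. The sensitivity in Definition 2 is the maximum velocity of mobile facility location (Bespamyatnikh et al., 2000), where the instability of the geometric median is known (Durocher & Kirkpatrick, 2009). Our contribution is to show that this quantity decides whether the bilevel error grows with the multiplier.

## 2 PRELIMINARIES

**Problem formulation.** Fix a tolerance $1\le b<n/2$ and put $\delta=b/n$. The honest set $\mathcal H\subseteq[n]$ has size $n_h\ge n-b$, and $f,g$ are the averages of $f_i,g_i$ over $\mathcal H$. A client outside $\mathcal H$ is *poisoned* if it follows the protocol on objectives of its own. It is *Byzantine* if it may send arbitrary messages.

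**Robust aggregation.** For a tuple $u=(u_1,\dots,u_n)$ of vectors, let $\bar u_{\mathcal H}$ be its mean over $\mathcal H$ and let $\|u\|_\infty=\max_i\|u_i\|$. We write $u+c$ for the tuple with the vector $c$ added to every entry.

**Definition 1** (Standard rule)**.** *A Borel rule $\mathcal A$, defined in every dimension, is standard if $\mathcal A(su+c)=s\mathcal A(u)+c$ for all $s\ge0$ and all $c$, and if there is $\kappa<\infty$ such that*

$$\|\mathcal A(u)-\bar u_{\mathcal H}\|^2\le\frac{\kappa}{n_h}\sum_{i\in\mathcal H}\|u_i-\bar u_{\mathcal H}\|^2\qquad\text{whenever }|\mathcal H|\ge n-b.\tag{2}$$

Inequality (2) is $(\delta,\kappa)$-robustness. It holds for Krum, the geometric median, the coordinatewise median, and trimmed mean (Allouah et al., 2023). All four are standard if Krum breaks ties by index and the medians take the midpoint of their solution set.

**Definition 2** (Critical condition number)**.** *For inputs in $\mathbb R^{d_y}$, set*

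$$\Lambda:=\sup_{u\ne u'}\frac{\|\mathcal A(u)-\mathcal A(u')\|}{\|u-u'\|_\infty}\in[1,\infty],\qquad Q_{\mathcal A}:=\frac{\Lambda+1}{\Lambda-1},$$

*with $Q_{\mathcal A}=1$ if $\Lambda=\infty$ and $Q_{\mathcal A}=\infty$ if $\Lambda=1$.*

For $0<\mu\le L$, put $Q=L/\mu$, $\bar L=(L+\mu)/2$, and $\rho=(Q-1)/(Q+1)$. We repeatedly use the following standard fact:

$$\varphi\text{ is }\mu\text{-strongly convex and }L\text{-smooth}\ \Longrightarrow\ \nabla\varphi-\bar L\,\mathrm{id}\text{ is }\rho\bar L\text{-Lipschitz}.\tag{3}$$

## 3 METHODOLOGY

### 3.1 The Algorithms

At the current point $(x,y,z)$, client $i$ computes stochastic versions of

$$\begin{aligned}h_{x,i}&=\nabla_xf_i(x,y)+\lambda[\nabla_xg_i(x,y)-\nabla_xg_i(x,z)],\\ h_{y,i}&=\nabla_yf_i(x,y)+\lambda\nabla_yg_i(x,y),\qquad h_{z,i}=\nabla_yg_i(x,z).\end{aligned}$$

It sends $m_{\cdot,i}=Mh_{\cdot,i}$, where $(Ma)^k:=(1-\beta)\sum_{j=0}^k\beta^{k-j}a^j$ and $\beta\in[0,1)$. The server updates

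$$x^{k+1}=x^k-\eta\,\mathcal A(m_x^k),\qquad y^{k+1}=y^k-\frac\tau\lambda\,\mathcal A(m_y^k),\qquad z^{k+1}=z^k-\tau\,\mathcal A(m_z^k).\tag{4}$$

This is `FOBFBL` for $\beta=0$ and `FOBFBL-M` otherwise, with the two trackers running at the same speed. We call the parameters *admissible* if

$$0<\eta\le\tau\le\frac{1-\beta}{4\max\{1,L\}}.$$

Anonymous (2026) imposes only lower bounds on its stepsize ratios and momentum constants. Its schedules can therefore be chosen admissible for large horizons.

If $\mathcal A$ always returns a convex combination of its inputs, as Krum and the geometric median do, we also consider a *shared-weight variant*. The server applies $\mathcal A$ once to the stacked vectors $(m_{x,i},\,m_{y,i}-\lambda m_{z,i},\,m_{z,i})$ and obtains $(p,q,\widehat m)$. It then uses $p$, $q+\lambda\widehat m$, and $\widehat m$ in place of the three aggregates in (4).

### 3.2 The Tracker Difference

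Let $v^k=\lambda(y^k-z^k)$. Without noise or momentum, (3) and translation equivariance give

$$\|v^{k+1}\|\le\big(1-\tau\bar L(1-\rho\Lambda)\big)\|v^k\|+\tau\Lambda\max_i\|\nabla_yf_i\|.$$

Thus $v^k$ stays bounded when $\rho\Lambda<1$, that is, when $Q<Q_{\mathcal A}$.

The converse is harder for three reasons. The trackers may start together, and only a force of order $1/\lambda$ distinguishes them. The rule may be discontinuous, and its behavior is known at only one pair of inputs. Finally, the smoothness constants of the problem must not depend on $\lambda$.

We build a perturbation that sums to zero over the clients and is affine near two points. Its spatial scale grows slowly from $1/\lambda$ to order $\zeta_g$ as one upper-level coordinate converges. Each tracker stays inside its own affine region, and the two regions carry the trackers apart.

## 4 CONVERGENCE ANALYSIS

### 4.1 Assumptions

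Except in Proposition 2, every client is honest or poisoned. Initialization is deterministic, and $\lambda\ge1$.

**Assumption 1** (Regularity)**.** *For every $i\in[n]$, the gradients $\nabla f_i$ and $\nabla g_i$ are $l_{f,1}$- and $l_{g,1}$-Lipschitz, $\|\nabla_yf_i\|\le l_{f,0}$, and $g_i(x,\cdot)$ is $\mu$-strongly convex and $L$-smooth. The Hessian of $g$ is $l_{g,2}$-Lipschitz, and $\Phi_*:=\inf\Phi>-\infty$.*

**Assumption 2** (Noise)**.** *Given the past, all oracle calls in a round are independent and unbiased. Their variances are at most $\sigma_f^2$ for $f_i$ and $\sigma_g^2$ for $g_i$.*

**Assumption 3** (Honest dissimilarity)**.** *For every $i\in\mathcal H$, we have $\|\nabla f_i-\nabla f\|\le\zeta_f$ and $\|\nabla g_i-\nabla g\|\le\zeta_g$ everywhere.*

Poisoned objectives are thus regular but may be arbitrarily dissimilar. We write $\Sigma_\lambda=\sigma_f^2+\lambda^2\sigma_g^2$.

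### 4.2 Convergence Results

Theorem 1 is proved in Appendix B, and Theorems 2 and 3 in Appendix C.

**Theorem 1** (Amplification without attackers)**.** *Let $\mathcal A$ be standard and $Q>Q_{\mathcal A}$. There are $c>0$ and quadratics $f,g$ on $\mathbb R^2\times\mathbb R^{d_y}$, depending only on $\mathcal A,d_y,\mu,L$, with $\nabla^2\Phi=I$ and the following property.*

*For every $\lambda\ge1$ and $\zeta_g>0$, there are smooth $g_1,\dots,g_n$ with average $g$ such that Assumptions 1–3 hold with $\mathcal H=[n]$, $f_i=f$, exact gradients, and $(l_{f,0},l_{f,1},l_{g,1},l_{g,2})=(L,1,3L,0)$. For every $(x_2^0,y^0,z^0)$ and every sufficiently large $x_1^0$, there is $T<\infty$ such that all admissible runs of (4) satisfy*

$$\|\nabla\Phi(x^k)\|\ge c\,\lambda\zeta_g\qquad\text{for all }k\ge T/\eta.$$

**Remark 1** (Scope of the lower bound)**.** The instance satisfies all six assumptions of Anonymous (2026), including the PL condition, and has zero Lagrangian bias. The schedules there have $\eta K\to\infty$ as the horizon $K$ grows, so the bound applies asymptotically to both the random and the last iterate. The trackers may start at the same point or exactly at their targets. The zero-sum perturbations $g_i-g$ depend on $\lambda$, but the stated constants do not. We make no claim about the size of $c$.

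When $\Lambda<\infty$, let $\bar\kappa\ge\kappa$ be such that, in dimension $d_y$,

$$\|\mathcal A(u+w)-\mathcal A(u)-\bar w_{\mathcal H}\|^2\le\frac{\bar\kappa}{n}\sum_{i=1}^n\|w_i\|^2\qquad\text{for all }u,w.\tag{5}$$

The value $\max\{\kappa,n(\Lambda+1)^2\}$ always works. Define

$$\Delta_0=1+\Phi(x^0)-\Phi_*+\|z^0-y^\star(x^0)\|^2+\lambda^2\|y^0-z^0\|^2.$$

**Theorem 2** (A floor uniform in the multiplier)**.** *Suppose Assumptions 1–3 hold, $\mathcal A$ is standard, and $Q<Q_{\mathcal A}$. There are $c_0\in(0,1]$ and $C$ such that every admissible run of (4) with $\eta=c_0\tau$ satisfies*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(x^k)\|^2\le C\Bigg[\underbrace{\frac{\Delta_0}{\tau K}+(1-\beta)\Big(\frac1{n_h}+\bar\kappa\Big)\Sigma_\lambda}_{\text{finite-horizon error}}+\underbrace{\bar\kappa\big(\zeta_f^2+\zeta_g^2+\min\{1,\lambda^2\zeta_g^2\}\big)}_{\text{aggregation floor}}+\underbrace{\frac1{\lambda^2}}_{\text{Lagrangian bias}}\Bigg].\tag{6}$$

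*The constants depend only on those in Assumption 1 and on upper bounds for $\Lambda$, $\bar\kappa$, and $(1-\rho\Lambda)^{-1}$. They do not depend on $\lambda$.*

**Theorem 3** (Shared weights)**.** *Suppose Assumptions 1–3 hold and the standard rule $\mathcal A$ returns a convex combination of its inputs. For every $Q$, the shared-weight variant satisfies (6) with $n$ in place of $1/n_h+\bar\kappa$ and with $\kappa$ in place of $\bar\kappa$ in the floor. The constants depend only on those in Assumption 1 and on an upper bound for $\kappa$.*

## 5 CONSEQUENCES FOR COMMON AGGREGATION RULES

The two propositions below are proved in Appendix D.

**Proposition 1** (Critical values)**.**

1. *Krum has $Q_{\mathcal A}=1$ if $d_y\ge2$. So does the geometric median if also $n\ge4$.*
2. *A rule that averages the middle $n'$ values of each coordinate has $\Lambda\le\sqrt{n/n'}$, with equality if $d_y\ge n$. This covers trimmed mean ($n'=n-2b$) and the coordinatewise median ($n'\in\{1,2\}$). For trimmed mean, one can take $\kappa=\bar\kappa=6\delta/(1-2\delta)$.*
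3. *Let $s=\lceil n/b\rceil-1$. If $d_y\ge s$, every standard rule has $Q_{\mathcal A}\le(s+\sqrt{s^2-1})^2$.*

**Table 2:** Critical condition numbers for $d_y\ge n$. The last column uses the client counts from the experiments of Anonymous (2026).

| Rule | $Q_{\mathcal A}$ | $n=25,\ b=7$ |
|---|---|---|
| Krum; geometric median ($n\ge4$) | $1$ | $1$ |
| Coordinatewise median ($n$ odd) | $(\sqrt n+1)/(\sqrt n-1)$ | $1.5$ |
| Trimmed mean | $(1+\sqrt{1-2\delta})^2/(2\delta)$ | $\approx4.94$ |
| Any standard rule | at most $(s+\sqrt{s^2-1})^2$ | $<34$ |

**Remark 2** (Removing the finite-multiplier tradeoff)**.** Use trimmed mean with $\delta\le Q/(Q+1)^2$. Then $\rho^2\Lambda^2\le1-2Q/(Q+1)^2$, so the constants in (6) are independent of $n$ and $\delta$. Take $y^0=z^0$, $\lambda=K^{1/6}$, $1-\beta=K^{-2/3}$, and the largest admissible $\tau$. The bound becomes

$$\mathcal O\big(K^{-1/3}+\delta(1+\zeta_f^2+\zeta_g^2)\big).$$

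In comparison, the earlier residual $\delta\lambda^2\zeta_g^2+\lambda^{-2}$ is at least $2\sqrt\delta\,\zeta_g$ for every $\lambda$.

The restriction of Theorem 2 to poisoned clients is necessary.

**Proposition 2** (Amplification by Byzantine clients)**.** *For every standard rule, $\lambda\ge1$, and $\zeta_g>0$, there is a noiseless quadratic instance with $Q=1$ and at most $b$ Byzantine clients on which every admissible run of (4) satisfies $\lim_k\|\nabla\Phi(x^k)\|\ge\delta\lambda\zeta_g/2$.*

## 6 CONCLUSION

Blockwise robust aggregation can amplify the Lagrangian multiplier without any attack. For each standard rule, amplification occurs above a critical condition number. Below it, amplification is impossible as long as the clients follow the protocol. Krum and the geometric median are vulnerable at every $Q>1$, and sharing their weights across blocks removes the effect for such clients. We have not settled the boundary case $Q=Q_{\mathcal A}$ or the best constant in Theorem 1.

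---

## A TECHNICAL LEMMAS

For a random sequence $a$, write $|a|_K=(K^{-1}\sum_{k<K}\mathbb E\|a^k\|^2)^{1/2}$. Young's convolution inequality gives $|Ma|_K\le|a|_K$.

**Lemma 1** (Momentum response)**.** *Let $0<\alpha\le(1-\beta)/4$ and $e^{k+1}=e^k-\alpha(Me)^k+\xi^k$. Then*

$$e^k=\pi_ke^0+\sum_{j<k}\pi_{k-1-j}\,\xi^j,$$

*where $\pi_0=1$, $(1-2\alpha)\pi_k\le\pi_{k+1}\le\pi_k$, and $\sum_k\pi_k=1/\alpha$. In particular, $\pi_k\le1/(\alpha(k+1))$ and*

$$|e|_K\le\frac{\|e^0\|}{\sqrt{\alpha K}}+\frac{|\xi|_K}{\alpha}.\tag{7}$$

*Proof.* Taking generating functions gives the representation, with

$$\Pi(s):=\sum_k\pi_ks^k=\frac{1-\beta s}{(1-r_1s)(1-r_2s)}.$$

Here $r_1,r_2$ are the roots of $P(r)=(r-1)(r-\beta)+\alpha(1-\beta)r$. Since $P(\beta)\ge0$, $P(1-2\alpha)<0$, and $P(1)>0$, we have $\beta\le r_2<1-2\alpha<r_1<1$.

The series $(1-r_1s)\Pi(s)=(1-\beta s)/(1-r_2s)$ therefore has nonnegative coefficients. Hence $\pi_{k+1}\ge r_1\pi_k>0$. The recursion gives $\pi_{k+1}=\pi_k-\alpha(M\pi)^k\le\pi_k$, and $\Pi(1)=1/\alpha$. Finally, (7) follows from $\sum_k\pi_k^2\le1/\alpha$ and Young's inequality. □

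We also need slowly varying cutoffs. In any dimension and for any $\varepsilon>0$, there is a smooth, compactly supported $\chi_\varepsilon$ with values in $[0,1]$ that equals $1$ on the unit ball and satisfies

$$\|y\|\,\|\nabla\chi_\varepsilon(y)\|+\|y\|^2\|\nabla^2\chi_\varepsilon(y)\|\le\varepsilon.\tag{8}$$

To obtain it, compose a fixed smooth step function with $s\log\|y\|$ for small $s>0$.

**Lemma 2** (Zero-sum perturbation)**.** *Let $\mathcal A$ be standard and $Q>Q_{\mathcal A}$. There are a unit vector $a$, a symmetric matrix $H$, a radius $r>0$, and smooth compactly supported functions $\psi_1,\dots,\psi_n$ on $\mathbb R^{d_y}$ such that:*

*(i) $\sum_i\psi_i=0$, and $\mu I\preceq H+\nabla^2\psi_i\preceq LI$ everywhere;*

*(ii) each $\nabla\psi_i$ is constant on each of the closed balls of radius $r$ about $0$ and $a$;*

*(iii) $\mathcal A(\nabla\psi(0))-\mathcal A(\nabla\psi(a))=Ha$, where $\nabla\psi=(\nabla\psi_i)_{i\in[n]}$.*

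*Proof.* Since $\rho>1/\Lambda$, there are $u,u'$ with $\|u-u'\|_\infty<\rho\|\mathcal A(u)-\mathcal A(u')\|$. Rescale them so that $\mathcal A(u)-\mathcal A(u')=\bar La$ with $\|a\|=1$.

Choose symmetric $S_i$ with $S_ia=u_i'-u_i$ and $\|S_i\|=\|u_i'-u_i\|<\rho\bar L$. A multiple of a reflection or of the identity does this. With $\bar u$ and $\bar S$ denoting means over $[n]$, put

$$H=\bar LI+\bar S,\qquad P_i=S_i-\bar S,\qquad p_i(y)=\langle u_i-\bar u,y\rangle+\tfrac12y^\top P_iy.$$

Both $H$ and $H+P_i$ have spectrum in the open interval $(\mu,L)$. Moreover, $\nabla p_i(0)=u_i-\bar u$ and $\nabla p_i(a)=u_i'-\bar u-\bar Sa$. Hence the $p_i$ satisfy (iii).

Now define

$$\psi_i(y)=\chi_\varepsilon(ry)\,p_i(y)-\sum_{o\in\{0,a\}}\chi_\varepsilon\Big(\frac{y-o}{r}\Big)\,\tfrac12(y-o)^\top P_i(y-o).$$

Choose $r\le1/2$ so small that each cutoff in the sum is supported within distance $1/3$ of its center. The $\psi_i$ sum to zero. Within distance $r$ of $o$, the function $\psi_i$ equals the first-order Taylor polynomial of $p_i$ at $o$. This proves (ii) and (iii).

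The outer cutoff varies only where $\|y\|\ge1$. There, $|p_i|=\mathcal O(\|y\|^2)$ and $\|\nabla p_i\|=\mathcal O(\|y\|)$. Thus (8) and the product rule give

$$\nabla^2\psi_i(y)=\omega(y)P_i+\mathcal O(\varepsilon),\qquad\omega(y)\in[0,1],$$

with a constant independent of $r$ and $\varepsilon$. The matrix $H+\omega P_i$ is a convex combination of $H$ and $H+P_i$. Hence (i) holds for small $\varepsilon$. □

## B PROOF OF THEOREM 1: AMPLIFICATION WITHOUT ATTACKERS

**The average problem.** Take $a,H,r,\psi_i$ from Lemma 2. Put $\nu=1/\lambda$ and $\gamma=a^\top Ha\ge\mu$, and define

$$f(x,y)=\tfrac12\|x\|^2-\langle Ha,y\rangle,\qquad g(x,y)=\tfrac12y^\top Hy-x_2\langle Ha,y\rangle.$$

Then $y^\star(x)=x_2a$ and $\nabla\Phi(x)=(x_1,x_2-\gamma)$. The minimizer of $f+\lambda g$ in $y$ is $(x_2+\nu)a$, so the Lagrangian gradient equals $\nabla\Phi$.

**The clients.** Let $B_\psi=\max_i\sup\|\nabla\psi_i\|$, which is positive by Lemma 2(iii). Put $t_*=\zeta_g/(2B_\psi)$ and $w=\mathcal A(\nabla\psi(0))$. For $t\in[0,t_*]$, define

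$$\bar x(t)=\gamma(1+\lambda t),\qquad\bar z(t)=\bar x(t)a-tH^{-1}w,\qquad\Psi_i(t,y)=t(t+\nu)\,\psi_i\Big(\frac{y-\bar z(t)}{t+\nu}\Big).$$

For a new small parameter $\varepsilon$, set

$$\theta(x_1)=t_*\chi_\varepsilon(x_1),\qquad g_i(x,y)=g(x,y)+\Psi_i(\theta(x_1),y).$$

Below, implicit constants may depend on $\mathcal A,d_y,\mu,L,\lambda,\zeta_g$. They do not depend on $\varepsilon$, the round, the initial point, or the admissible parameters.

The average of the $g_i$ is $g$. By Lemma 2(i), the matrix $\nabla^2_{yy}g_i=H+\frac{t}{t+\nu}\nabla^2\psi_i$ has spectrum in $[\mu,L]$. Also $\|\nabla_y\Psi_i\|\le t_*B_\psi=\zeta_g/2$.

By (8), we have $|\theta'(s)|\le2t_*\varepsilon/(1+|s|)$ and $|\theta''|\le t_*\varepsilon$. Each $\Psi_i$ is smooth, with support in a compact subset of $[0,t_*]\times\mathbb R^{d_y}$. Hence every first or second derivative of $g_i-g$ that involves $x_1$ is $\mathcal O(\varepsilon)$. For small $\varepsilon$, the assumptions hold with the stated constants.

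**The scale changes slowly.** At every point, $h_{x,i}=\big(x_1+\mathcal O(\varepsilon),\ x_2-\lambda\langle Ha,y-z\rangle\big)$. By (2),

$$\mathcal A(m_x)=M\big(x_1,\ x_2-\lambda\langle Ha,y-z\rangle\big)+\mathcal O(\varepsilon).$$

Lemma 1 with $\alpha=\eta$ gives

$$x_1^k=\pi_kx_1^0+\mathcal O(\varepsilon).\tag{9}$$

Substituting (9) into the update gives $x_1^{k+1}-x_1^k=(\pi_{k+1}-\pi_k)x_1^0+\mathcal O(\eta\varepsilon)$. For small $\varepsilon$, it follows that $|x_1^{k+1}-x_1^k|\le2\eta(1+|x_1^k|)$. Since $2\eta\le1/2$, the bound on $\theta'$ shows that $t^k:=\theta(x_1^k)$ satisfies

$$|t^{k+1}-t^k|\le8t_*\eta\varepsilon.\tag{10}$$

**The dynamics stay linear.** Define the deviations

$$D^k=y^k-z^k-(t^k+\nu)a,\qquad X^k=x_2^k-\bar x(t^k),\qquad Z^k=z^k-\bar z(t^k).$$

Call round $k$ *regular* if $t^k=0$ or $\|D^k\|+\|Z^k\|\le r\nu$. In a regular round, Lemma 2(ii) gives

$$\begin{aligned}h_{z,i}&=H(Z-Xa)+t\,[\nabla\psi_i(0)-w],\\ \nu h_{y,i}&=H(Z+D-Xa)+t\,[\nabla\psi_i(a)-w+Ha].\end{aligned}$$

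The two bracketed tuples are constant in time. Both have aggregate zero, by the definition of $w$ and Lemma 2(iii). Momentum multiplies them by $(Mt)^k\ge0$, so equivariance removes them from the server's output.

We also have $x_2-\lambda\langle Ha,y-z\rangle=X-\lambda\langle Ha,D\rangle$. If rounds $0,\dots,k$ are regular, then (4) and (10) yield

$$\begin{aligned}D^{k+1}&=D^k-\tau H(MD)^k+\mathcal O(\eta\varepsilon),\\ X^{k+1}&=X^k-\eta(MX)^k+\eta\lambda\langle Ha,(MD)^k\rangle+\mathcal O(\eta\varepsilon),\\ Z^{k+1}&=Z^k-\tau H(MZ)^k+\tau(MX)^kHa+\mathcal O(\eta\varepsilon).\end{aligned}\tag{11}$$

Apply Lemma 1 to these equations in order, using an eigenbasis of $H$ for the first and third. Since $\eta\le\tau$, the $\mathcal O(\eta\varepsilon)$ terms contribute $\mathcal O(\varepsilon)$ to each deviation.

It remains to bound the contribution of the initial error $R_0=\|D^0\|+|X^0|+\|Z^0\|$. Call a sequence $e$ *$A$-small* if $\sum_k\|e^k\|\le A$ and $\sup_k(k+1)\|e^k\|\le A$. The sequence $\pi$ is $1/\alpha$-small, and the kernel of $M$ is $1$-small. The convolution of an $A$-small and an $A'$-small sequence is $2AA'$-small, even after a delay of one step, because $k+2=(j+1)+(k-j+1)$.

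Following (11) in order, the initial errors therefore contribute $\mathcal O(R_0/\eta)$-small sequences. Consequently, whenever all rounds before $k$ are regular,

$$\|D^k\|+|X^k|+\|Z^k\|\le C_1\Big(\varepsilon+\frac{R_0}{\eta(k+1)}\Big).\tag{12}$$

**Closing the induction.** Fix $\varepsilon$ small enough for the preceding estimates. Require also that the error in (9) is at most $1/2$ and that

$$2C_1\varepsilon\le\min\{r\nu,\ \gamma\lambda t_*/2\}.$$

This fixes the instance.

For large $x_1^0$, we have $t^0=0$, so $R_0$ does not depend on $x_1^0$. Put $T_1=R_0/\varepsilon$. For $k\le T_1/\eta$, Lemma 1 gives $\pi_k\ge(1-2\eta)^k\ge e^{-4T_1}$. By (9), a sufficiently large $x_1^0$ therefore ensures $t^k=0$ in all these rounds, and they are regular.

For $k\ge T_1/\eta$, the right side of (12) is at most $2C_1\varepsilon$. By induction, every round is regular.

Finally, let $T=\max\{T_1,2x_1^0\}$ and $k\ge T/\eta$. Then (9) gives $|x_1^k|\le1$, so $t^k=t_*$. Hence

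$$\|\nabla\Phi(x^k)\|\ge x_2^k-\gamma=\gamma\lambda t_*+X^k\ge\frac{\gamma}{4B_\psi}\,\lambda\zeta_g.$$

This proves the theorem with $c=\gamma/(4B_\psi)$. □

Under plain averaging, the perturbations cancel. Then (11) holds with $t\equiv0$ and no error terms, and $x^k$ converges to the minimizer $(0,\gamma)$.

## C PROOFS OF THE UPPER BOUNDS

### C.1 Proof of Theorem 2

We abbreviate $|\cdot|_K$ to $|\cdot|$. Constants $C$ have the dependence stated in the theorem and do not depend on $c_0$. All second moments are finite by induction, using (2) and the linear growth of the gradients.

Define $v^\star(x)=-[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^\star(x))$. Under Assumption 1, the maps $y^\star$ and $\nabla\Phi$ are Lipschitz (Ghadimi & Wang, 2018). Write $L_\Phi$ for the Lipschitz constant of $\nabla\Phi$. As a product of bounded Lipschitz maps, $v^\star$ is bounded and Lipschitz. The hypergradient formula reads

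$$\nabla f(x,y^\star)+\nabla^2g(x,y^\star)\,(0,v^\star)=(\nabla\Phi(x),0).\tag{13}$$

Along the iterates, put $G=\nabla\Phi(x)$, $p=\mathcal A(m_x)$, and $q=\mathcal A(m_y)-\mathcal A(\lambda m_z)$. Then $v^{k+1}=v^k-\tau q^k$. Let

$$s_i=(s_{x,i},s_{y,i})=\nabla f_i(x,y)+\lambda[\nabla g_i(x,y)-\nabla g_i(x,z)],$$

with honest mean $(\bar s_x,\bar s_y)$. Thus $s_i$ is the conditional mean of $(h_{x,i},\,h_{y,i}-\lambda h_{z,i})$. Finally, define

$$J^2=\frac{\Delta_0}{\tau K},\qquad N^2=(1-\beta)\Big(\frac1{n_h}+\bar\kappa\Big)\Sigma_\lambda,$$

$$\mathcal E=J+N+\sqrt{\bar\kappa}\,\big(\zeta_f+\zeta_g+\min\{1,\lambda\zeta_g\}\big)+\frac1\lambda.$$

We must show that $|G|\le C\mathcal E$.

**Noise.** The errors in $h_{x,i}$, $h_{y,i}$, and $\lambda h_{z,i}$ are martingale differences with variance at most $2\Sigma_\lambda$. After applying $M$, each has second moment at most $2(1-\beta)\Sigma_\lambda$. For their honest mean, this bound is divided by $n_h$.

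Consider a block whose honest conditional means lie within $\varrho^k$ of their average $\bar h^k$. By (2) and the triangle inequality, its messages $m$ satisfy

$$|\mathcal A(m)-M\bar h|\le\sqrt\kappa\,|\varrho|+CN.\tag{14}$$

Also put $\tilde q=\mathcal A(\lambda m_z+Ms_y)-\mathcal A(\lambda m_z)$, where $s_y=(s_{y,i})_i$. Applying (5) to the filtered noise gives $|q-\tilde q|\le CN$.

**The trackers stay close.** By (3), every client satisfies $\|s_{y,i}-\bar Lv\|\le\rho\bar L\|v\|+l_{f,0}$. Equivariance and Definition 2 imply

$$\|\tilde q-\bar L\,Mv\|\le\Lambda\,M\big(\rho\bar L\|v\|+l_{f,0}\big).$$

Applying (7) with $\alpha=\tau\bar L$ gives $|v|\le\rho\Lambda|v|+C(1+J+N)$. Since $\rho\Lambda<1$,

$$|v|\le C(1+J+N).\tag{15}$$

**Aggregation errors.** We claim that

$$|\mathcal A(m_z)-M\nabla_yg(x,z)|+|p-M\bar s_x|+|q-M\bar s_y|\le C\mathcal E.\tag{16}$$

For the first term, use (14) with $\varrho=\zeta_g$. For the second, use (14) with $\varrho=\zeta_f+2\min\{l_{g,1}\|v\|,\lambda\zeta_g\}$, followed by (15).

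The third term has two bounds. Applying (5) to $\tilde q$ bounds it by $\sqrt{\bar\kappa}(l_{f,0}+L|v|)+CN$. Applying (14) separately to $m_y$ and $\lambda m_z$ bounds it by $\sqrt\kappa(\zeta_f+2\lambda\zeta_g)+CN$. Taking the smaller bound and using (15) proves (16).

**Lower-level tracking.** Put $E=z-y^\star(x)$ and $U=v-v^\star(x)$. In round $k$, both targets move by at most $Cc_0\tau\|p^k\|$. By (3), $\|\nabla_yg(x,z)-\bar LE\|\le\rho\bar L\|E\|$. Hence (7) and (16) give $|E|\le\rho|E|+C(\mathcal E+c_0|p|)$, and therefore

$$|E|\le C(\mathcal E+c_0|p|).\tag{17}$$

Let $y'=z+v^\star(x)/\lambda$ and $R=\|E\|+(1+\|v\|)/\lambda$. The Lipschitz continuity of $\nabla f$ and $\nabla^2g$, the boundedness of $v^\star$, and (13) give

$$\big\|\nabla f(x,y)+\lambda[\nabla g(x,y')-\nabla g(x,z)]-(G,0)\big\|\le CR.$$

The remaining part of $(\bar s_x,\bar s_y)$ is $\lambda[\nabla g(x,y)-\nabla g(x,y')]$, and $y-y'=U/\lambda$. Thus

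$$\|\bar s_x-G\|\le l_{g,1}\|U\|+CR,\qquad\|\bar s_y-\bar LU\|\le\rho\bar L\|U\|+CR.\tag{18}$$

By (15) and (17), $|R|\le C(\mathcal E+c_0|p|)$. Applying (7) to $U$, with (16) and the second inequality in (18), gives

$$|U|\le C(\mathcal E+c_0|p|).\tag{19}$$

**Upper-level descent.** The momentum lag satisfies

$$(MG)^k-G^k=-\beta^{k+1}G^0-\sum_{j=1}^k\beta^{k+1-j}(G^j-G^{j-1}).$$

We have $\|G^0\|^2\le2L_\Phi\Delta_0$, $\|G^j-G^{j-1}\|\le L_\Phi\eta\|p^{j-1}\|$, and $\tau\le1-\beta$. It follows that $|MG-G|\le C(J+c_0|p|)$. Together with (16), (18), and (19), this gives

$$|p-G|\le C_2(\mathcal E+c_0|p|),$$

where $C_2$ does not depend on $c_0$.

Choose $c_0=\min\{1,1/(2C_2),1/L_\Phi\}$, so that $L_\Phi\eta\le1/2$. Smoothness gives

$$\Phi(x^{k+1})\le\Phi(x^k)-\frac\eta2\|G^k\|^2-\frac\eta4\|p^k\|^2+\frac\eta2\|p^k-G^k\|^2.$$

Summing and taking expectations yields

$$|G|^2+\tfrac12|p|^2\le\frac{2J^2}{c_0}+2C_2^2\mathcal E^2+2C_2^2c_0^2|p|^2.$$

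The last term is at most $\tfrac12|p|^2$. This proves (6). □

### C.2 Proof of Theorem 3

Use the outputs $(p,q,\widehat m)$ of the shared-weight variant. In the preceding proof, replace $\bar\kappa$ by $\kappa$ and set $N^2=n(1-\beta)\Sigma_\lambda$. We still have $v^{k+1}=v^k-\tau q^k$.

Let $\epsilon_i$ be the oracle error in $h_{y,i}-\lambda h_{z,i}$. Since $q$ is a convex combination of the vectors $Ms_{y,i}+M\epsilon_i$,

$$\|q-\bar L\,Mv\|\le M\big(\rho\bar L\|v\|+l_{f,0}\big)+\max_i\|M\epsilon_i\|.$$

The last term has $|\cdot|$-norm at most $CN$. Since $\rho<1$, (15) follows for every $Q$.

Next, apply (14) to the stacked messages with $\varrho=\zeta_f+\zeta_g+2\min\{l_{g,1}\|v\|,\lambda\zeta_g\}$. This gives (16) with $\widehat m$ in place of $\mathcal A(m_z)$. The tracking and descent steps use the rule only through (15) and (16), so they apply unchanged. □

## D PROOFS FOR SECTION 5

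### D.1 Proof of Proposition 1

**Krum.** Krum returns one of its inputs. If it were continuous, the selected index would be locally constant on the set of tuples with distinct entries. For $d_y\ge2$, this set is connected and dense. The rule would then always return the same client's input, contradicting (2). Hence $\Lambda=\infty$.

**Geometric median.** Work in a plane and let $e=(1,0)$. Fix $0<\phi<\pi/2$ and put $a_{1,2}=(\pm\cos\phi,\sin\phi)$. Since $n\ge4$, there are unit vectors $a_3,\dots,a_n$ in the plane with $\sum_ia_i=0$. The noncollinear tuple

$$u=(2a_1,2a_2,Ra_3,\dots,Ra_n)$$

has unique geometric median $0$, because the unit directions from $0$ sum to zero.

For $i\ge3$, the unit direction $a_i'$ from $e$ to $u_i$ tends to $a_i$ as $R\to\infty$. The sum of two unit vectors is a local diffeomorphism of their angles near the linearly independent pair $(a_1,a_2)$. Thus there are unit vectors $a_j'\to a_j$, for $j=1,2$, with $\sum_ia_i'=0$.

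Replace $u_j$ by $e+(2-\langle e,a_j\rangle)a_j'$ for $j=1,2$. The geometric median moves to $e$, while both input displacements tend in norm to $\sin\phi$. Hence $\Lambda\ge1/\sin\phi$ for every $\phi$, and $\Lambda=\infty$.

**Coordinatewise rules.** In one coordinate, the rule is continuous and piecewise linear, and each piece averages $n'$ inputs. Its increment under a perturbation $w$ is therefore $\sum_ic_iw_i$, with $0\le c_i\le1/n'$ and $\sum_ic_i=1$. The square of this increment is at most $\sum_iw_i^2/n'$. Summing over coordinates gives $\Lambda^2\le n/n'$.

For equality, let $I_1,\dots,I_n$ be the cyclic intervals of length $n'$ in $[n]$. In coordinate $j$, give the value $0$ to the clients in $I_j$, the value $2$ to half of the others, and $-2$ to the rest. Then raise these zeros to $1$. Each input moves by $\sqrt{n'}$, and the output moves by $\sqrt n$.

For trimmed mean, $\sum_{i\in\mathcal H}c_i\ge1-(n-n_h)/n'$. Hence

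$$\sum_i\Big(c_i-\frac{\mathbf 1\{i\in\mathcal H\}}{n_h}\Big)^2\le\frac1{n'}-\frac1{n_h}+\frac{2(n-n_h)}{n'n_h}\le\frac{3b}{n'n_h}\le\frac{6b}{n'n}.$$

Cauchy–Schwarz gives (5) in every dimension with constant $6b/n'=6\delta/(1-2\delta)$. To obtain (2) with the same constant, compare a tuple with the one in which all honest entries are replaced by their mean.

**An arbitrary standard rule.** Split the clients into $s+1$ groups of size at most $b$. Place the groups at the vertices $p_0,\dots,p_s$ of a regular simplex, with $\|p_j\|=1$ and $\langle p_i,p_j\rangle=-1/s$ for $i\ne j$. Call this tuple $u$. Since $\sum_jp_j=0$, some $j$ has $\langle\mathcal A(u),p_j\rangle\ge0$.

Move every other group to $-sp_j$. Each moved input travels a distance $\sqrt{s^2-1}$. By (2), the new output is $-sp_j$, so the output moves by at least $s$. Thus $\Lambda\ge s/\sqrt{s^2-1}$, which is the claim. □

### D.2 Proof of Proposition 2

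Start with all inputs at $0$. Move them, at most $b$ at a time, to a common vector of norm $\zeta_g$. In one of these $\lceil n/b\rceil$ steps, say from $u$ to $u'$, we have

$$\mathcal A(u)-\mathcal A(u')=\Delta a,\qquad\|a\|=1,\qquad\Delta\ge\delta\zeta_g/2.$$

Declare the group moved in that step Byzantine. With $x\in\mathbb R$, set

$$f_i=\tfrac12x^2,\qquad g_i=\tfrac\mu2\|y\|^2-\mu x\langle a,y\rangle+\langle u_i,y\rangle.$$

The honest dissimilarity is at most $\zeta_g$. The Byzantine clients follow the protocol, except that they use $u_i'$ in the $y$-block. This requires no knowledge of the current honest reports.

Put $D=y-z-\Delta a/\mu$ and $X=x-\lambda\Delta$. Equivariance gives

$$D^{k+1}=D^k-\tau\mu(MD)^k,\qquad X^{k+1}=X^k-\eta(MX)^k+\eta\lambda\mu\langle a,(MD)^k\rangle.$$

By Lemma 1, both sequences tend to zero. Therefore $\nabla\Phi(x^k)=x^k\to\lambda\Delta\ge\delta\lambda\zeta_g/2$. □
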